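\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How long the semi-smooth Newton method can take to project onto perturbed extended second order cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
O. P. Ferreira and S. Z. N\'emeth [{\it How to project onto extended second order cones}. J. Global Optim., 70:707--718, 2018] reduced the projection onto the cone $\{(x,u)\in\R^p\times\R^q:x\ge\|u\|e\}$ to a scalar piecewise linear equation, and proved that the semi-smooth Newton method solves it in at most $2^p$ steps. For this cone the true worst case is linear in $p$. We show that exponential behaviour returns in every fixed neighbourhood of the cone, and we find the order of the exponent. For the cones $Ax\ge\|u\|e$ with $\|AA^\top-I\|\le\eps\le1/2$, the longest terminating run of the undamped method, in exact arithmetic, has $2^{\Theta(\eps^4p+\log(p+1))}$ steps. It has exactly $p+1$ steps if also $\eps\le1/\sqrt p$. The threshold on $\eps$ beyond which the method can cycle is asymptotic to $(1+\sqrt2)/\sqrt p$.
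\end{abstract}

\section{Introduction}

N\'emeth and Zhang \cite{NZ} introduced the extended second order cone
\[
L=\{(x,u)\in\R^p\times\R^q:x\ge\|u\|e\},
\]
where $e$ is the vector of ones, as a tool for mixed complementarity problems. Ferreira and N\'emeth \cite{FN} expressed the projection onto $L$ through the zero of a piecewise linear function of one variable. By counting sign patterns, they showed that the semi-smooth Newton method finds this zero in at most $2^p$ steps. They also expected the structure of $L$ to simplify other conic optimization problems. We ask how far the bound $2^p$ can be improved, for the projection itself and for the problems closest to it.

For $L$ itself the answer is essentially known. The scalar equation is the multiplier equation of a separable quadratic knapsack problem, for which Newton's method needs $O(p)$ steps \cite{CMS}. The iteration is a form of Michelot's algorithm \cite{Michelot}, and Condat \cite{Condat} gave data on which that algorithm takes linearly many steps; see \cite{LXY} for recent examples of this kind. This suggests that $2^p$ is only an artefact of the proof. We will see that the linear bound is fragile. Consider the cones
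\begin{equation}\label{eq:LA}
L_A=\{(x,u)\in\R^p\times\R^q:Ax\ge\|u\|e\},\qquad \|AA^\top-I\|\le\eps\le\tfrac12,
\end{equation}
where $A$ is a $p\times p$ matrix. Projecting onto $L_A$ is the same as projecting onto $L$ with respect to a nearly Euclidean scalar product. The reduction to a scalar piecewise linear equation remains valid, and each terminating run of the undamped Newton method still has at most $2^p$ steps. Let $N(p,\eps)$ be the length of the longest terminating run, in exact arithmetic. Our main result is that
\begin{equation}\label{eq:main}
\max\left\{p+1,\ 2^{\lfloor\eps^4p/2000\rfloor}\right\}\le N(p,\eps)\le Cp^6\,2^{7000\,\eps^4p}
\end{equation}
with an absolute constant $C$. Thus, no subexponential bound holds for any fixed $\eps>0$, and a polynomial bound holds precisely when $\eps=O((\log p/p)^{1/4})$. The long runs never leave the bracket given by their earlier iterates, so a safeguard which only enforces this bracket does not shorten them. We also prove that $N(p,\eps)=p+1$ for $\eps\le1/\sqrt p$, and that cycles first appear at $\eps=(1+\sqrt2+o(1))/\sqrt p$.

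The hypothesis in \eqref{eq:LA} is familiar from the projection onto simplicial cones. There, the multivariate semi-smooth Newton method converges globally whenever $\eps<1/3$, in any dimension \cite{FNsimp}; see also \cite{BBFN}, and \cite{ABH} for cycles of that method on a positive definite piecewise linear system. By our results, the scalar method has no such dimension-free guarantee. Wu and Ding \cite{WD} treat nonseparable scalar equations of this type by bisection and secant methods.

The closest lower bounds known to us are the exponentially long solution paths of parametric linear and quadratic programs \cite{Murty,GJM,MY}. They do not bound the number of Newton steps, because one step may jump over any number of pieces. Indeed, the number of pieces has a different exponent in our setting, namely $\eps^2p$ (Remark~\ref{rem:pieces}). From those examples and from \cite{BTN} we borrow the idea of repeated folding. Making an algorithm simulate a binary counter is also an established idea, see for example \cite{Friedmann}. Here the next state of the counter is stored in the slope of the current piece, and a Newton $2$-cycle is used to read it.

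Section 2 sets up the scalar equation and the Newton iteration. Section 3 deals with perturbations of order $1/\sqrt p$. The lower and upper bounds in \eqref{eq:main} are completed in Sections 4 and 5, respectively. We close with some comments on the scope of the results.

\section{Preliminaries}

We use the Euclidean norm for vectors and the spectral norm for matrices. Inequalities between vectors are componentwise, and $x^+$, $x^-$ are the positive and negative parts of $x$. For an index set $S$, let $x_S$ and $E_{SS}$ be the corresponding subvector and principal submatrix, and let $D_S$ be the diagonal matrix with ones at the positions in $S$ and zeros elsewhere. The letter $C$ denotes absolute constants. Throughout the paper,
\[
0\le\eps\le\tfrac12,\qquad \rho:=\frac{\eps}{1-\eps}\le2\eps\le1.
\]

\begin{definition}
A \emph{system of order $d$} is a triple $(E,b,a)$, where $a,b\in\R^d$ and $E$ is a symmetric $d\times d$ matrix with $\|E\|<1$. It is \emph{standard} if $b=e$. For $t\in\R$, let $\xi(t)$ be the solution of
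\begin{equation}\label{eq:sys}
\xi+E\xi^+=tb-a,
\end{equation}
and let $y(t):=\xi(t)^+$. The \emph{active set} and the \emph{response} of the system are
\[
S(t):=\{i:\xi_i(t)>0\},\qquad\gamma(t):=\langle b,y(t)\rangle.
\]
A point $t$ is \emph{regular} if the active set is constant near $t$.
\end{definition}

By the contraction principle, $\xi(t)$ exists, is unique, and depends continuously on $t$ and on the data. We have $S(t)=S$ if and only if the positive coordinates of $(I+ED_S)^{-1}(tb-a)$ are exactly those in $S$, and then this vector equals $\xi(t)$. Hence each active set occurs on an interval. On this interval $\xi$ and $\gamma$ are affine, with respective slopes
\begin{equation}\label{eq:slopes}
v^S:=(I+ED_S)^{-1}b,\qquad \langle b,D_Sv^S\rangle=b_S^\top(I+E_{SS})^{-1}b_S.
\end{equation}

We will use three operations on systems. Each is verified by substitution in \eqref{eq:sys} and carries regular points to regular points.
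\begin{enumerate}
\item \emph{Rescaling.} For $c>0$, $\alpha\ne0$ and $\beta\in\R$, the function $(c/\alpha)\gamma(\alpha t+\beta)$ is the response of $\left(E,\ \mathrm{sgn}(\alpha)\sqrt c\,b,\ \sqrt c\,(a-\beta b)/|\alpha|\right)$.
\item \emph{Direct sum.} The response of a block diagonal system is the sum of the responses of its blocks. A point is regular if it is regular for all blocks.
\item \emph{Replication.} Suppose that $b_i=\sqrt{n_i}$ with positive integers $n_i$. Let $Q$ be a $(\sum_in_i)\times d$ matrix whose columns have disjoint supports, the $i$-th one having $n_i$ entries equal to $1/\sqrt{n_i}$. Then $Q^\top Q=I$, $Qb=e$ and $(Q\xi)^+=Q\xi^+$. So the standard system $(QEQ^\top,e,Qa)$ has the solution $Q\xi(t)$ and the same response, and $\|QEQ^\top\|=\|E\|$.
\end{enumerate}

For a standard system of order $p$ and a real number $r$, define
\[
g(t):=t-r+\gamma(t),\qquad \sigma_S:=1+\langle e,D_Sv^S\rangle\ge1.
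\]
The function $g$ has the slopes $\sigma_S$, so it has a unique zero $t_*$. Since $\gamma\ge0$, we have $t_*\le r$. The next proposition is the analogue of \cite[Theorem 2]{FN} for $L_A$.

\begin{proposition}
Let $(z,w)\in\R^p\times\R^q$ with $r:=\|w\|>0$. Consider the standard system $(AA^\top-I,e,Az)$ and let $\tau:=t_*^+$. Then the projection of $(z,w)$ onto $L_A$ is $(x,u):=\left(z+A^\top y(\tau),\ \tau w/r\right)$.
\end{proposition}
\begin{proof}
By \eqref{eq:sys}, $Ax-\tau e=\xi(\tau)^-$, so $(x,u)\in L_A$. For every $(x',u')\in L_A$,
\[
\langle x-z,x'\rangle+\langle u-w,u'\rangle\ge\gamma(\tau)\|u'\|-(r-\tau)\|u'\|=g(\tau)\|u'\|\ge0.
\]
For $(x',u')=(x,u)$ the left hand side equals $\tau g(\tau)=0$. These conditions characterize the projection onto a closed convex cone.
\end{proof}

\begin{definition}
A \emph{run} of the semi-smooth Newton method is a sequence
\[
t_{k+1}=\Phi(t_k),\qquad \Phi(t):=t-\frac{g(t)}{\sigma_{S(t)}},\qquad t_0\in\R.
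\]
It \emph{terminates} if $t_k=t_*$ for some $k$, and the least such $k$ is its \emph{length}. A terminating run is \emph{bracketed} if each iterate other than $t_*$ is closer to $t_*$ than all earlier iterates on the same side of $t_*$. We denote by $N(p,\eps)$ the largest length of a terminating run, over all standard systems of order $p$ with $\|E\|\le\eps$ and all $r$ and $t_0$.
\end{definition}

The point $\Phi(t)$ depends only on $S(t)$. Therefore, \emph{the iterates of a terminating run which precede $t_*$ have distinct active sets}. In particular, $N(p,\eps)\le2^p$. A run which does not terminate enters a \emph{cycle}, that is, a periodic orbit of $\Phi$ avoiding $t_*$.

\begin{remark}\label{rem:lambda}
For $A=I$, the function used in \cite{FN} is $\psi(\lambda)=(1+\lambda)g(r/(1+\lambda))$, $\lambda\ge0$. An affine piece $\sigma t-c$ of $g$ becomes the affine piece $\sigma r-c(1+\lambda)$ of $\psi$. So, for any $A$, the two Newton iterations correspond under $t_k=r/(1+\lambda_k)$ as long as $0<t_k\le r$.

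Replacing $(a,r)$ by $(a+ce,r+c)$ translates all runs by $c$, and multiplying $(a,r)$ by a positive number dilates them. Thus, we may assume $t_*=0$ when proving upper bounds. In all our examples $t_0<r$ and $t_k\le r$. After a translation, and with $A=(I+E)^{1/2}$, they become projection problems for any $q\ge1$, with $t_*>0$, $\lambda_0>0$ and all $\lambda_k\ge0$.
\end{remark}

\section{Linear termination and the onset of cycles}

In this section we consider standard systems of order $p$ with $\|E\|\le\eps$. We begin with two propositions which will also be needed in Section 5.

\begin{proposition}\label{pr:basic}
For every index set $S$ we have
\begin{equation}\label{eq:basic}
1+\frac{|S|}{1+\eps}\le\sigma_S\le1+\frac{|S|}{1-\eps}\le3p,\qquad\|v^S-e\|\le\rho\sqrt{|S|}.
\end{equation}
In particular, $\|v^S\|\le2\sqrt p$ and $\xi$ is Lipschitz with constant $2\sqrt p$. Moreover, for $s<t$,
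\begin{equation}\label{eq:incr}
\left\|\frac{\xi(t)-\xi(s)}{t-s}-e\right\|^2\le\rho^2|S(t)|,\qquad|S(s)|\le(1+\rho^2)|S(t)|.
\end{equation}
\end{proposition}
\begin{proof}
The eigenvalues of $I+E_{SS}$ lie in $[1-\eps,1+\eps]$, and $v^S-e=-ED_Sv^S$. This gives \eqref{eq:basic}. Let $\Delta\xi:=\xi(t)-\xi(s)$ and $\Delta y:=y(t)-y(s)$, so that $\Delta\xi+E\Delta y=(t-s)e$. Since $\langle\Delta\xi,\Delta y\rangle\ge\|\Delta y\|^2$ and $\Delta y_i\le0$ for $i\notin S(t)$, we obtain
\[
(1-\eps)\|\Delta y\|^2\le(t-s)\langle e,\Delta y\rangle\le(t-s)\sqrt{|S(t)|}\,\|\Delta y\|.
\]
Hence $\|E\Delta y\|\le\rho(t-s)\sqrt{|S(t)|}$, which is the first inequality in \eqref{eq:incr}. Each $i\in S(s)\setminus S(t)$ contributes at least $1$ to its left hand side, and the second inequality follows.
\end{proof}

\begin{proposition}\label{pr:step}
Let $t_*=0$, $t\ne0$ and $S=S(t)$. Define $\omega(t)\in\R^p$ by $\omega_i(t):=|\xi_i(0)|$ if $i$ belongs to exactly one of $S$ and $S(0)$, and $\omega_i(t):=0$ otherwise. Then:
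\begin{enumerate}
\item $1-3p/\sigma_S\le\Phi(t)/t\le1-1/(3p)$.
\item $\sigma_S\Phi(t)=\langle v^S,\omega(t)\rangle$.
\item Suppose that $t>0$. Let $R:=S(0)\setminus S$ and $\nu_i:=(\xi_i(0)-\xi_i(t))/t$ for $i\in R$. Then $0<\xi_i(0)\le t\nu_i$ for $i\in R$, and
\begin{equation}\label{eq:over}
-\sigma_S\Phi(t)\le(1+\rho)\sum_{i\in R}\nu_i\xi_i(0),\qquad\sum_{i\in R}(1+\nu_i)^2\le\rho^2|S|.
\end{equation}
Consequently, $\Phi(t)\ge-3\rho^2t$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item 1 holds because $1\le g(t)/t\le3p$. Write $v=v^S$, $\omega=\omega(t)$, $\Delta\xi=\xi(t)-\xi(0)$ and $\Delta y=y(t)-y(0)$. Then
\begin{equation}\label{eq:three}
te=\Delta\xi+E\Delta y,\qquad\Delta y=D_S\Delta\xi-\omega,\qquad ED_Sv=e-v.
\end{equation}
As $g(t)=t+\langle e,\Delta y\rangle$ and $E$ is symmetric, we get item 2:
\[
\sigma_S\Phi(t)=\langle te,D_Sv\rangle-\langle e,\Delta y\rangle=\langle D_S\Delta\xi,v\rangle-\langle\Delta y,v\rangle=\langle v,\omega\rangle.
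\]
Let $t>0$. By \eqref{eq:three}, $\Delta\xi=tv+(I+ED_S)^{-1}E\omega$, so
\[
-t\langle v,\omega\rangle\le\sum_i\left(-\Delta\xi_i\,\omega_i+\rho\,\omega_i^2\right).
\]
If $i\in S\setminus S(0)$, then $\Delta\xi_i\ge\omega_i$ and the $i$-th term is nonpositive. If $i\in R$, then $-\Delta\xi_i=t\nu_i\ge\omega_i=\xi_i(0)>0$ and the term is at most $(1+\rho)t\nu_i\xi_i(0)$. The other terms vanish. This proves the first inequality in \eqref{eq:over}, and the second follows from \eqref{eq:incr}. Together they give $-\sigma_S\Phi(t)\le2\rho^2|S|t$. It remains to note that $|S|\le3\sigma_S/2$.
\end{proof}

By item 1, $\Phi$ moves positive points to the left and negative points to the right. Hence \emph{every cycle has points on both sides of $t_*$}.

The proof of the next theorem shows that $e$ satisfies the nonstrict form of the condition of Pang and Chandrasekaran \cite{PC} for monotone parametric pivoting. The example is an adaptation of the one in \cite{Condat}.

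\begin{theorem}\label{th:linear}
We always have $N(p,\eps)\ge p+1$. If $\eps\le1/\sqrt p$, then all runs terminate and $N(p,\eps)=p+1$.
\end{theorem}
\begin{proof}
Take $E=0$, $r=(p+2)!$, $a_1=-r$ and $a_j=(j+1)!$ for $2\le j\le p$. If $S(t)=\emptyset$, then $\Phi(t)=r>a_p$. If $S(t)=\{1,\dots,j\}$, then $\Phi(t)=T_j:=(a_2+\dots+a_j)/(j+1)$. We have $T_1=0=t_*$, and $a_{j-1}<T_j<a_j$ for $j\ge2$. So for $t_0<a_1$ the run is $t_0,r,T_p,\dots,T_1$, of length $p+1$.

Now let $\eps\le1/\sqrt p$ and $t_*=0$. Let $|S|=s\ge1$ and $x:=(I+E_{SS})^{-1}e_S$. Then $\|e_S-x\|\le\|x\|/\sqrt s$. If $x$ had a negative coordinate, then $\langle e_S,x\rangle<\sqrt{s-1}\,\|x\|$, and we would reach the contradiction
\[
\|e_S-x\|^2>s-2\sqrt{s-1}\,\|x\|+\|x\|^2\ge\|x\|^2/s.
\]
Hence $D_Sv^S\ge0$ for all $S$, so $y$ is nondecreasing and the sets $S(t)$ increase with $t$. In particular, there are at most $p+1$ of them. Moreover, $R=\emptyset$ in \eqref{eq:over}, so $\Phi(t)\ge0$ for $t>0$ and there is no cycle.
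\end{proof}

\begin{theorem}\label{th:cycle}
Let $\eps_p$ be the infimum of $\|E\|$ over the standard systems of order $p$ which have a cycle for some $r$. Then $\sqrt p\,\eps_p\to1+\sqrt2$ as $p\to\infty$.
\end{theorem}
\begin{proof}
Let $p\ge25$, $\beta:=\sqrt{p-1}$, $\kappa:=(1+\sqrt2)/\beta$, $c:=1+2\sqrt2+\kappa/\beta$ and $r:=2+c$. Consider the system
\[
\xi_1+\kappa y_2=t+c,\qquad\xi_2+\kappa y_1=\beta(t+1)+(3+c)/\beta.
\]
Since $3+c<\kappa\beta(c-1)$, we have $S(-1)=\{1\}$, and $t-r+\gamma(t)=2(t-1)$ near $-1$. Since $1+c<2\kappa\beta+\kappa(3+c)/\beta$, we have $S(1)=\{2\}$, and $t-r+\gamma(t)=p(t+1)$ near $1$. Replication with multiplicities $1$ and $p-1$ gives a standard system with the cycle $\{-1,1\}$. Thus, $\eps_p\le(1+\sqrt2)/\sqrt{p-1}$.

Conversely, fix $\alpha>0$ and suppose that there are cycles with $\eps=\alpha/\sqrt p$ for arbitrarily large $p$. We show that $\alpha\ge1+\sqrt2$. Let $t_*=0$ and let $T$ be the largest point of the cycle. Its predecessor $s$ is negative. Going backwards from $s$ until we meet a positive point, we find $t\in(0,T]$ with $\Phi(t)\le s$. After a dilation, $t=1$. We use the notation of Proposition~\ref{pr:step} at this point.

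By Proposition~\ref{pr:basic}, the slopes of $g$ on $[s,0]$ are at most $(1+o(1))\sigma_S$. Since $1\le T\le|g(s)|/\sigma_{S(s)}$ and $|s|\le|\Phi(1)|$, \eqref{eq:over} yields
\begin{equation}\label{eq:cyc}
\sigma_{S(s)}\le(1+o(1))\sum_{i\in R}\nu_i\xi_i(0),\qquad\sum_{i\in R}(1+\nu_i)^2\le\alpha^2+o(1).
\end{equation}
If $S(s)$ were empty, then $\xi_i(0)\le\xi_i(0)-\xi_i(s)\le2\sqrt p\,|s|\le6\sqrt p\,\rho^2=o(1)$ for all $i$. As $\sum\nu_i$ is bounded, this contradicts \eqref{eq:cyc} for large $p$. Hence $S(s)\ne\emptyset$ and $\sigma_{S(s)}\ge2-o(1)$. Since $\xi_i(0)\le\nu_i$, it follows that $R\ne\emptyset$ and $\|\nu\|^2\ge2-o(1)$. Finally,
\[
\alpha^2+o(1)\ge\sum_{i\in R}(1+\nu_i)^2\ge(1+\|\nu\|)^2\ge(1+\sqrt2)^2-o(1).\qedhere
\]
\end{proof}

\section{Exponentially long runs}

The construction has three stages. We first build a system for which the iteration $\theta\mapsto\gamma'(\theta)$ has a long increasing orbit. We then make Newton's method imitate this iteration, and finally we make the system standard.

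\subsection{A counter stored in the slopes}

\begin{proposition}\label{pr:counter}
Let $0<\kappa\le1/2$, $n\ge1$ and $K=2^n$. There is a system of order $4n$ with $\|E\|\le\kappa$ which has regular points $\theta_0<\theta_1<\dots<\theta_K$ such that
\[
\gamma'(\theta_k)=\theta_{k+1},\qquad k=0,\dots,K-1.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: many pieces with the same slope.} Let $\ell:=2n$ and $\mu:=\kappa/4$, and denote the parameter of the system by $\theta$. Index the coordinates by the pairs $(i,s)$ with $1\le i\le\ell$ and $s=\pm1$. Put
\[
X_i:=y_{i,1}-y_{i,-1},\qquad Y_i:=y_{i,1}+y_{i,-1},
\]
with the conventions $\mu Y_0:=\theta$ and $X_{\ell+1}:=0$. For numbers $\alpha_i$ to be chosen, consider
\begin{equation}\label{eq:fold}
\xi_{i,s}=s(\mu Y_{i-1}-\alpha_i)+\mu X_{i+1}.
\end{equation}
This has the form \eqref{eq:sys}, with response $X_1$. The matrix $E$ is symmetric, and $\langle y,Ey\rangle=-2\mu\sum_{i=1}^{\ell-1}Y_iX_{i+1}$ for every vector $y$. Since $\sum_{i=1}^\ell(X_i^2+Y_i^2)=2\|y\|^2$, we have $\|E\|\le2\mu=\kappa/2$.

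For $\pi\in\{-1,1\}^\ell$, put $\pi_0:=1$, $s_i:=\pi_{i-1}\pi_i$ and $S_\pi:=\{(i,s_i):1\le i\le\ell\}$. We construct a solution $y$ supported on $S_\pi$, so that $X_i=s_iY_i$. Set $Y_\ell:=1$ and
\[
\mu Y_{i-1}:=\alpha_i+s_i(Y_i-\mu X_{i+1}),\qquad i=\ell,\dots,1.
\]
If $\alpha_\ell,\dots,\alpha_1$ are chosen successively large enough, then $Y_{i-1}>Y_i$ for all $i$ and all $\pi$. In this case \eqref{eq:fold} gives
\[
\xi_{i,s_i}=Y_i>0,\qquad\xi_{i,-s_i}=-Y_i+2\mu X_{i+1}<0.
\]
So we have found the solution at the parameter $\vartheta(\pi):=\mu Y_0$. It has no zero coordinate, and its active set is $S_\pi$.

Let $T$ be the $\ell\times\ell$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $-\mu$. By the Neumann series, all entries $c_{ij}$ of $T^{-1}$ are positive. For $\theta$ near $\vartheta(\pi)$, multiplying the equation of index $(i,s_i)$ by $\pi_i$ gives
\[
T\,(\pi_iY_i)_{i=1}^\ell=(\theta,0,\dots,0)^\top-(\alpha_i\pi_{i-1})_{i=1}^\ell.
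\]
This has two consequences. First, as $Y_\ell=1$ at $\vartheta(\pi)$,
\[
c_{\ell1}\vartheta(\pi)=\sum_{i=1}^\ell c_{\ell i}\alpha_i\pi_{i-1}+\pi_\ell.
\]
When choosing the $\alpha_i$ we may also require that the coefficient of each $\pi_i$ exceeds the sum of the later coefficients. Then $\vartheta$ is an affine function of $\pi$ which is strictly increasing in the lexicographic order. Second, the derivative $\dot y^\pi$ of $y$ at $\vartheta(\pi)$ satisfies
\begin{equation}\label{eq:rates}
\dot X_1=c_{11},\qquad\dot Y_i=c_{i1}\pi_i,\quad i=1,\dots,\ell.
\end{equation}
In particular, the response has the slope $c_{11}$ at all the points $\vartheta(\pi)$.

\emph{Step 2: a counter of degree two.} We use the carry-save counter of computer arithmetic. Identify $\pi$ with the string of bits $(h_n,x_n,\dots,h_1,x_1):=(\pi+e)/2$, and let $h_0:=1$. Define the next state $F(\pi)$ by
\[
h_i':=x_ih_{i-1},\qquad x_i':=x_i+h_{i-1}-2x_ih_{i-1}.
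\]
The digit $d_i:=2h_i+x_i$ becomes $d_i'=d_i+h_{i-1}-2h_i$. Suppose that the value $\sum_i2^{i-1}d_i$ is less than $2^n$. Then $h_n=0$, and $F$ increases the value by one. If $j$ is the largest index with $h_j=1$, then $d_{j+1}$ increases and the higher digits are unchanged, so $F(\pi)$ is lexicographically larger than $\pi$. Therefore the states $\pi^0:=-e$ and $\pi^{k+1}:=F(\pi^k)$ satisfy $\vartheta(\pi^0)<\dots<\vartheta(\pi^K)$.

\emph{Step 3: writing the next state into the slope.} The function $\vartheta(F(\pi))$ is a polynomial of degree at most two in $\pi$. By \eqref{eq:rates}, the numbers $1,\pi_1,\dots,\pi_\ell$ are the values at $\dot y^\pi$ of linear forms which do not depend on $\pi$. Hence there is a symmetric matrix $B$ with
\[
\langle\dot y^\pi,B\dot y^\pi\rangle=\vartheta(F(\pi))\qquad\text{for all }\pi.
\]
Choose disjoint compact intervals $U_0,\dots,U_K$, with $\vartheta(\pi^k)$ interior to $U_k$, on which no coordinate of $\xi$ vanishes. Replace $E$ by $E-\eta B$. For small $\eta>0$, the norm of the matrix is at most $\kappa$ and the active set on $U_k$ is still $S=S_{\pi^k}$. By \eqref{eq:slopes}, for $k<K$ the slope of the new response $\gamma_\eta$ on $U_k$ is
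\[
b_S^\top(I+E_{SS}-\eta B_{SS})^{-1}b_S=c_{11}+\eta\,\vartheta(\pi^{k+1})+O(\eta^2).
\]
For small $\eta$ this equals $c_{11}+\eta\hat\theta_{k+1}$ with $\hat\theta_{k+1}$ interior to $U_{k+1}$. Put $\hat\theta_0:=\vartheta(\pi^0)$. The rescaled response $\gamma(\theta):=\gamma_\eta(\theta-c_{11}/\eta)/\eta$ and the points $\theta_k:=\hat\theta_k+c_{11}/\eta$ have the required properties.
\end{proof}

\subsection{Reading the counter by Newton steps}

We now place a small copy of this system at each point of a Newton $2$-cycle. The copies change the values of the function much less than its slopes, so the slope decides where the next iterate lands.

\begin{proposition}\label{pr:read}
Let $0<\kappa\le1/2$, $n\ge1$ and $\eta>0$. There is a system of order $8n+2$, with response $\Gamma$, such that
\[
\|E\|\le\kappa,\qquad\|b\|^2\le\kappa^{-2}+1,\qquad b_i>-\eta\ \text{ for all }i,
\]
and Newton's method for $G(t):=t-1+\Gamma(t)$ has a terminating bracketed run of length greater than $2^n$, consisting of regular points in $(-2,2)$.
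\end{proposition}
\begin{proof}
For $\tau$ close to $1$, consider the system of order two
\[
\xi_1+\kappa y_2=1+\tau+2\kappa^2,\qquad\xi_2+\kappa y_1=(t+1)/\kappa+2\kappa,
\]
whose vector $b$ is $(0,1/\kappa)$. Let $\tau':=-1+\kappa^2(\tau-1+2\kappa^2)$. The active set is $\{1\}$ for $t\le\tau'$, it is $\{2\}$ for $t\ge\tau$, and it is $\{1,2\}$ in between. With $\beta_{-1}:=1$ and $\beta_1:=1+\kappa^{-2}$, the function $G_0(t):=t-1+y_2(t)/\kappa$ satisfies
\[
G_0(t)=\beta_{-1}(t-1)\ \text{ for }t\le\tau',\qquad G_0(t)=\beta_1(t+1)\ \text{ for }t\ge\tau,
\]
and it is affine on $[\tau',\tau]$. For $\tau=1$, its zero $\hat t$ lies strictly between $\tau'=-1+2\kappa^4$ and $1$.

Take $\gamma$, $K$ and $\theta_k$ from Proposition~\ref{pr:counter}. For $\delta>0$, let $\tau:=1-\delta(\theta_{K-1}+\theta_K)/2$ and
\[
G:=G_0+H_{-1}+H_1,\qquad H_s(t):=-\frac{s\beta_s\delta^2}{2}\,\gamma\left(\frac{1-st}{\delta}\right),\quad s=\pm1.
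\]
All estimates below are for $\delta\to0$, with everything else fixed. By rescaling, $H_s$ is the response of a system of order $4n$ with the same matrix as before and with $\|b\|=O(\sqrt\delta)$. Hence, for small $\delta$, the direct sum of the three systems satisfies the stated bounds.

Let $k<K$ and $t=s(1-\delta\theta_k)+O(\delta^2)$, where $s=\pm1$. Then $t$ is interior to the piece on which $G_0(t)=\beta_s(t+s)$. The argument of $\gamma$ in $H_s(t)$ is $\theta_k+O(\delta)$, so $H_s(t)=O(\delta^2)$ and $H_s'(t)=\delta\beta_s\theta_{k+1}/2$. The argument of $\gamma$ in $H_{-s}(t)$ tends to $+\infty$, so it is interior to the last piece of $\gamma$. Therefore $H_{-s}(t)=\delta c_s(t+s)+O(\delta^2)$ and $H_{-s}'(t)=\delta c_s$ for a constant $c_s$. Thus, $t$ is regular and
\[
t-\frac{G(t)}{G'(t)}=t-\frac{(\beta_s+\delta c_s)(t+s)+O(\delta^2)}{\beta_s+\delta c_s+\delta\beta_s\theta_{k+1}/2}=-s(1-\delta\theta_{k+1})+O(\delta^2).
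\]
By induction, the run starting at $t_0:=1-\delta\theta_0$ satisfies
\begin{equation}\label{eq:run}
t_k=(-1)^k(1-\delta\theta_k)+O(\delta^2),\qquad k=0,\dots,K.
\end{equation}

Since $K$ is even, the choice of $\tau$ makes $t_K$ a regular point in $(\tau',\tau)$. On $[-2,2]$ the values and slopes of $H_{\pm1}$ are $O(\delta)$, so $t_{K+1}\to\hat t$. The zero of $G$ also tends to $\hat t$. For small $\delta$, all three active sets are constant on a fixed neighbourhood of $\hat t$. Hence $t_{K+2}$ is the zero of $G$, and the length is $K+1$ or $K+2$. The $\theta_k$ increase, so \eqref{eq:run} and $t_{K+1}\to\hat t$ show that the run is bracketed.
\end{proof}

\subsection{Passing to a standard system}

Replication needs entries $b_i\ge1$, whereas most of our entries are almost zero. We correct this by adding one coordinate which is always active.

\begin{proposition}\label{pr:standard}
Let $\eps>0$, and let $(E,b,a)$ be a system of order $d$ with $\|E\|\le\eps/2$ and response $\Gamma$. Put $m:=\lceil36d/\eps^2\rceil$, and suppose that $\sqrt{m+1}\,b_i>-1$ for all $i$. Then, for every $p\ge(m+1)(\|b\|^2+2)$, there are $r>2$ and a standard system of order $p$, with matrix of norm at most $\eps$, such that
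\[
g(t)=(m+1)(t-1+\Gamma(t)),\qquad t\in(-2,2).
\]
The two systems have the same regular points in $(-2,2)$.
\end{proposition}
\begin{proof}
Let $(\tilde b,\tilde a,\tilde\xi,\tilde y):=\sqrt{m+1}\,(b,a,\xi,y)$, $n_i:=\lfloor\tilde b_i^2\rfloor+1$ and $h_i:=(\sqrt{n_i}-\tilde b_i)/\sqrt m$. Since $\tilde b_i>-1$, we have $|h_i|\le2/\sqrt m$, so $\|h\|\le\eps/3$. For $c>0$ define
\[
\hat E:=\begin{pmatrix}0&h^\top\\h&E+hh^\top\end{pmatrix},\qquad
\hat b:=\begin{pmatrix}\sqrt m\\\tilde b+\sqrt m\,h\end{pmatrix},\qquad
\hat a:=\begin{pmatrix}-c\\\tilde a-ch\end{pmatrix}.
\]
Then $\|\hat E\|\le\eps/3+\eps/2+\eps^2/9\le\eps$. Take $c$ so large that
\[
\xi_0(t):=\sqrt m\,t+c-\langle h,\tilde y(t)\rangle>0,\qquad t\in[-2,2].
\]
Substitution in \eqref{eq:sys} shows that $(\xi_0(t),\tilde\xi(t))$ solves $(\hat E,\hat b,\hat a)$ on this interval. The response there is $mt+\sqrt m\,c+(m+1)\Gamma(t)$, so we put $r:=m+1+\sqrt m\,c$.

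The entries of $\hat b$ are $\sqrt m,\sqrt{n_1},\dots,\sqrt{n_d}$. Replication gives a standard system of order at most $m+d+(m+1)\|b\|^2\le p$. To reach the order $p$, add uncoupled equations $\xi_i=t-3$, which are inactive on $(-2,2)$.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{th:lower}
Let $0<\eps\le1/2$ and $n:=\lfloor\eps^4p/2000\rfloor\ge1$. For every $q\ge1$ there are a matrix $A$ with $\|AA^\top-I\|\le\eps$ and a point $(z,w)\in\R^p\times\R^q$ such that the semi-smooth Newton method for projecting $(z,w)$ onto $L_A$ has a terminating bracketed run of length greater than $2^n$.
\end{theorem}
\begin{proof}
Let $d:=8n+2\le10n$ and $m:=\lceil36d/\eps^2\rceil$. Apply Proposition~\ref{pr:read} with $\kappa=\eps/2$ and $\eta=1/\sqrt{m+1}$. We have
\[
(m+1)(\|b\|^2+2)\le\frac{37d}{\eps^2}\cdot\frac{5}{\eps^2}\le\frac{1850\,n}{\eps^4}\le p.
\]
So Proposition~\ref{pr:standard} gives a standard system of order $p$ with $g=(m+1)G$ on $(-2,2)$. At the regular points of this interval $\sigma_{S(t)}=g'(t)$, and hence $\Phi(t)=t-G(t)/G'(t)$. The run of Proposition~\ref{pr:read} is therefore a run for $g$. By Remark~\ref{rem:lambda}, after a translation it comes from a projection problem.
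\end{proof}

\section{A matching upper bound}

We again consider a standard system of order $p$ with $\|E\|\le\eps$. The iteration makes steady progress except where the slope of $g$ is small. There the active sets are small too, so $\xi'$ is close to $e$. We first show that this limits the number of active sets.

\begin{proposition}\label{pr:count}
Let $k$ be a positive integer, and let $J$ be a compact interval on which $\|\xi'-e\|^2\le k$ almost everywhere. Then $S(t)$ takes at most $Cp^32^{4k}$ values on $J$.
\end{proposition}
\begin{proof}
For an interval $U\subset J$, let $n(U)$ be the number of indices $i$ such that $\xi_i$ has a zero in $U$. At most $2^{n(U)}$ active sets occur on $U$. Call $(n(U)-3k)^+$ the \emph{excess} of $U$. We may assume that $J$ has positive length and positive excess.

\emph{Step 1: splitting.} Let $U$ be a compact interval of length $|U|>0$, and let $I_i$ be the convex hull of the zeros of $\xi_i$ in $U$. The integral of $1-\xi_i'$ over $I_i$ is $|I_i|$. By the Cauchy--Schwarz inequality,
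\[
\sum_i|I_i|\le\sum_i\int_{I_i}(1-\xi_i'(t))^2\,dt\le k|U|.
\]
Hence some point in the middle third of $U$ lies in at most $3k$ of the $I_i$. It splits $U$ into two compact intervals with $n(U_1)+n(U_2)\le n(U)+3k$. As also $n(U_j)\le n(U)$, the excesses of $U_1$ and $U_2$ add up to at most the excess of $U$.

Starting from $J$, split in this way every interval of positive excess, and call the resulting intervals of zero excess \emph{leaves}. The split intervals form a tree, possibly infinite. Any family of pairwise non-nested intervals in this tree has total excess at most $p$. So the tree has at most $p$ maximal branches. For each branch choose a point common to all its intervals, and let $Z$ be the set of these points.

An infinite branch shrinks to a point of $Z$. Therefore each $t\in J\setminus Z$ lies in a leaf $U_t$. The parent of this leaf contains a point $\zeta(t)\in Z$, and so
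\begin{equation}\label{eq:leaf}
|U_t|\ge|t-\zeta(t)|/3.
\end{equation}
We fix $\zeta\in Z$ and count the active sets at the points $t$ with $\zeta(t)=\zeta$.

\emph{Step 2: distances comparable to some $|\xi_i(\zeta)|$.} Let $\Lambda:=8\sqrt p$ and
\[
B_i:=\left\{t:|\xi_i(\zeta)|/\Lambda\le|t-\zeta|\le\Lambda|\xi_i(\zeta)|\right\}.
\]
The leaves have disjoint interiors. By \eqref{eq:leaf}, the points $t\in B_i$ with $\zeta(t)=\zeta$ lie in at most $6\Lambda^2+2$ leaves. Summing over $i$, these points account for at most $Cp^22^{3k}$ active sets.

\emph{Step 3: the other distances.} The complement of $\{\zeta\}\cup\bigcup_iB_i$ in $J$ consists of at most $2p+2$ intervals. Let $U$ be one of them. We claim that $n(U)\le4k$.

On $U$ the sign of $t-\zeta$ is constant. Each index is either \emph{small} throughout $U$, meaning $|\xi_i(\zeta)|<|t-\zeta|/\Lambda$, or \emph{large} throughout $U$, meaning $|\xi_i(\zeta)|>\Lambda|t-\zeta|$. For a large index, $\xi_i(t)$ is nonzero and has the sign of $\xi_i(\zeta)$, by the Lipschitz bound in Proposition~\ref{pr:basic}. Define a nonexpansive map $\phi$ as follows: $\phi_i(x):=x_i^+$ if $i$ is small, $\phi_i(x):=x_i$ if $i$ is large and $\xi_i(\zeta)>0$, and $\phi_i(x):=0$ otherwise. For $t\in U$ put
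\[
f(t):=\frac{\xi(t)-\xi(\zeta)}{|t-\zeta|},\qquad\chi(t):=\frac{y(t)-y(\zeta)}{|t-\zeta|}-\phi(f(t)).
\]
Then $\chi_i=0$ for large $i$. For small $i$ we have $|\chi_i|\le1/\Lambda$, because $|(\alpha+\beta)^+-\alpha^+-\beta^+|\le|\beta|$ for real $\alpha,\beta$. Hence $\|\chi\|\le1/8$. By \eqref{eq:sys},
\[
f(t)+E\big(\phi(f(t))+\chi(t)\big)=\pm e,
\]
with the sign of $t-\zeta$. Fix $t'\in U$. Subtracting the equations at $t$ and $t'$ gives $\|f(t)-f(t')\|\le\rho/4\le1/4$. If $\xi_i(t)=0$ for some $t\in U$, then $i$ is small and $|f_i(t)|\le1/8$, so $|f_i(t')|\le1/2$. On the other hand, $\|f(t')\mp e\|^2\le k$ by the hypothesis on $\xi'$. So there are at most $4k$ such indices, as claimed.

Each $\zeta\in Z$ thus accounts for at most $Cp^22^{4k}$ active sets, including $S(\zeta)$. Since $|Z|\le p$, the result follows.
\end{proof}

\begin{theorem}\label{th:upper}
For all $p\ge1$ and $0\le\eps\le1/2$ we have $N(p,\eps)\le Cp^6\,2^{7000\,\eps^4p}$.
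\end{theorem}
\begin{proof}
By Theorem~\ref{th:linear} we may assume that $\eps>1/\sqrt p$. Let $t_*=0$ and $\mu:=6\rho^2\in[6/p,6]$. Consider the nonzero iterates of a terminating run, and call an iterate $t$ \emph{flat} if $\sigma_{S(t)}<6p\mu$.

We first count the flat iterates. By \eqref{eq:basic}, a flat iterate has $|S(t)|\le9p\mu=54\rho^2p$. Let $J$ be the convex hull of the flat iterates. By \eqref{eq:incr}, $|S(t)|\le108\rho^2p$ on all of $J$. So, by \eqref{eq:basic},
\[
\|\xi'-e\|^2\le108\rho^4p\le k:=\lceil1728\,\eps^4p\rceil
\]
almost everywhere on $J$. The iterates have distinct active sets. By Proposition~\ref{pr:count}, at most $Cp^32^{4k}$ of them are flat.

It remains to show that there are at most $Cp^3$ consecutive iterates which are not flat. Let $V(t):=\max\{t,-t/\mu\}$, so that $|t|/6\le V(t)\le p|t|$. If $t$ is not flat, then
\begin{equation}\label{eq:V}
V(\Phi(t))\le\left(1-\frac1{3p}\right)V(t).
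\end{equation}
Indeed, if $t\Phi(t)\ge0$, this is item 1 of Proposition~\ref{pr:step}. If $\Phi(t)<0<t$, item 3 gives $V(\Phi(t))\le t/2$. If $t<0<\Phi(t)$, item 1 gives $\Phi(t)\le3p|t|/\sigma_{S(t)}\le V(t)/2$.

Let $\Omega_j:=\max_i\omega_i(t_j)$. This number is zero or one of the $p$ numbers $|\xi_i(0)|$. By Proposition~\ref{pr:basic} and item 2 of Proposition~\ref{pr:step},
\[
\Omega_j\le\|\xi(t_j)-\xi(0)\|\le2\sqrt p\,|t_j|,\qquad|t_{j+1}|\le2p\,\Omega_j.
\]
If $t_{j+1},\dots,t_{j+l}$ are not flat, then these inequalities and \eqref{eq:V} give
\[
\Omega_{j+l+1}\le24p^{5/2}\left(1-\frac1{3p}\right)^l\Omega_j.
\]
For $l:=\lceil3p\log(48p^{5/2})\rceil$ the right hand side is at most $\Omega_j/2$. After at most $p$ successive halvings $\Omega_j$ is zero, and then the next iterate is $t_*$. So there are at most $(p+1)(l+1)\le Cp^3$ consecutive iterates which are not flat.
\end{proof}

Theorems~\ref{th:linear}, \ref{th:lower} and \ref{th:upper} together prove \eqref{eq:main}.

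\begin{remark}\label{rem:pieces}
Counting all the pieces of $g$ could not have given Theorem~\ref{th:upper}. Let $\eps>0$. Proposition~\ref{pr:count} with $k=\lceil4\eps^2p\rceil$ shows that $g$ has at most $Cp^32^{16\eps^2p}$ pieces, and the order of this exponent is attained. To see this, rescale the system of Proposition~\ref{pr:counter}, with $\kappa=\eps/2$, so that all $\theta_k$ are moved into $(-2,2)$ and $b$ is as small as we wish. Proposition~\ref{pr:standard} then gives a function $g$ with $2^n$ different slopes whenever $p\ge Cn/\eps^2$.
\end{remark}

\section*{Final remarks}

The bound $2^p$ of Ferreira and N\'emeth can be lowered to $p+1$, and no further, for the extended second order cone and its perturbations of size at most $1/\sqrt p$. For large $p$, global convergence is lost once this size is multiplied by any constant above $1+\sqrt2$. Terminating runs stay polynomially bounded for much longer, up to perturbations of order $(\log p/p)^{1/4}$. For perturbations of fixed size, only the base of the exponential can be improved.

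These are worst-case statements about one method. They count Newton steps and assume that \eqref{eq:sys} is solved exactly at each step. They do not say that the projection is hard to approximate, since bisection still applies to $g$. The examples are finely tuned, and we make no claim about typical data or about variants with a line search.

We have not tried to optimize the constants in \eqref{eq:main}. We do not know whether $p^{-1}\log_2N(p,\eps)$ converges for fixed $\eps$, or whether terminating runs of length $2^{p-o(p)}$ exist when $A$ is an arbitrary nonsingular matrix.

\begin{thebibliography}{99}

\bibitem{ABH}
Armijo, N.F., Bello-Cruz, Y., Haeser, G.: On the convergence of iterative schemes for solving a piecewise linear system of equations.
\newblock arXiv:2206.06945 (2022)

\bibitem{BBFN}
Barrios, J.G., Bello~Cruz, J.Y., Ferreira, O.P., N\'emeth, S.Z.: A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming.
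\newblock J. Comput. Appl. Math. \textbf{301}, 91--100 (2016)

\bibitem{BTN}
Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone.
\newblock Math. Oper. Res. \textbf{26}, 193--205 (2001)

\bibitem{CMS}
Cominetti, R., Mascarenhas, W.F., Silva, P.J.S.: A Newton's method for the continuous quadratic knapsack problem.
\newblock Math. Program. Comput. \textbf{6}, 151--169 (2014)

\bibitem{Condat}
Condat, L.: Fast projection onto the simplex and the $\ell_1$ ball.
\newblock Math. Program. \textbf{158}, 575--585 (2016)

\bibitem{FNsimp}
Ferreira, O.P., N\'emeth, S.Z.: Projection onto simplicial cones by a semi-smooth Newton method.
\newblock Optim. Lett. \textbf{9}, 731--741 (2015)

\bibitem{FN}
Ferreira, O.P., N\'emeth, S.Z.: How to project onto extended second order cones.
\newblock J. Global Optim. \textbf{70}, 707--718 (2018); arXiv:1610.08887

\bibitem{Friedmann}
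Friedmann, O.: An exponential lower bound for the parity game strategy improvement algorithm as we know it.
\newblock In: Proceedings of the 24th IEEE Symposium on Logic in Computer Science, 145--156 (2009)

\bibitem{GJM}
G\"artner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths.
\newblock J. Comput. Geom. \textbf{3}, 168--195 (2012)

\bibitem{LXY}
Liu, Y.-J., Xie, P., Yang, C.: Dynamic-threshold algorithms for the continuous quadratic knapsack problem: reset mechanisms and complexity.
\newblock arXiv:2608.00740 (2026)

\bibitem{MY}
Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path.
\newblock In: Proceedings of the 29th International Conference on Machine Learning (2012); arXiv:1205.0079

\bibitem{Michelot}
Michelot, C.: A finite algorithm for finding the projection of a point onto the canonical simplex of $\R^n$.
\newblock J. Optim. Theory Appl. \textbf{50}, 195--200 (1986)

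\bibitem{Murty}
Murty, K.G.: Computational complexity of parametric linear programming.
\newblock Math. Program. \textbf{19}, 213--219 (1980)

\bibitem{NZ}
N\'emeth, S.Z., Zhang, G.: Extended Lorentz cones and mixed complementarity problems.
\newblock J. Global Optim. \textbf{62}, 443--457 (2015)

\bibitem{PC}
Pang, J.-S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm.
\newblock Math. Program. Stud. \textbf{25}, 13--27 (1985)

\bibitem{WD}
Wu, H., Ding, L.: Efficient projection onto the intersection of structured polyhedra and a hyperplane.
\newblock arXiv:2612.08427 (2026)

\end{thebibliography}

\end{document}
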